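# Timing Drift in Open-Loop Time Encoding Quantization of Finite-Energy Bandlimited Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrate-and-fire time encoding machine (IF-TEM) stores quantized differences of firing times, so quantization errors accumulate along the recovered time axis. This paper determines how much of this drift is unavoidable for bandlimited (BL) signals of bounded energy. Each interval is quantized without feedback, and the decoder knows any randomness in the quantizer. For a fixed sampler and a fixed number $K$ of levels, the minimax mean squared error (MSE) of the $n$th firing time is asymptotic to $\Delta\sqrt{\mathcal En/3}$ under dithered uniform quantization with step $\Delta$, where $\mathcal E$ is a normalized energy. For the best quantizer whose cells are intervals, it is asymptotic to $\mathcal E\ln n/(2(K-1))$. With $N\le\log_2n$ bits, the corresponding pointwise signal MSEs over $n$ nominal intervals have orders $\min\{1,4^{-N}n\}$ and $\min\{1,4^{-N}\ln^2n\}$. The restriction to interval cells is essential. If the bias is at least twice the amplitude bound and the oversampling exceeds an absolute constant, a one-bit quantizer with disconnected cells keeps the mean squared drift bounded for all time.

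**Index Terms.** Time encoding machine, integrate-and-fire, quantization, bandlimited signals, timing drift, minimax estimation.

## I. Introduction

A clocked analog-to-digital converter knows when each sample was taken, so a quantization error affects one amplitude. An IF-TEM integrates its biased input, fires when the integral reaches a threshold, and records the time since the previous firing. Exact intervals determine a BL signal when the firing rate exceeds the Nyquist rate [1], [2]. Once the intervals are quantized, every error displaces all later firing times.

Lazar and Tóth [1] bounded the effect of time quantization on a time-averaged error. Naaman, Bernardo, Cohen and Eldar [3] obtained a bound proportional to $4^{-N}$ for the $N$-bit IF-TEM, using the relation between the energy, bandwidth and peak amplitude of the input. They observe that the summed intervals have error variance $n\Delta^2/12$, and set this effect aside by taking the step $\Delta$ small. Their error measure averages over an infinite window, where a finite-energy signal has zero power, so it does not show whether a late pulse is recovered in the right place. The accumulation is noted again in [4], and adaptive encoders are studied in [5], [6]. To our knowledge, it has not been asked whether a better decoder, or a better interval quantizer without feedback, can remove the drift.

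The closest lower bound comes from statistics. Lau and Scarlett [7] estimate a finite-variance mean from one bit per independent sample, using random thresholds on a geometric grid. They prove that a logarithmic penalty is unavoidable for arbitrary one-bit queries. Our logarithmic quantizer follows the same principle, but their converse does not apply here. Firing intervals are oversampled nonlinear measurements of one analytic function, and infinitely many of them are observed. Indeed, for arbitrary one-bit maps the analogous converse turns out to be false.

This paper makes two contributions. First, for quantizers whose cells are intervals, we find the minimax drift at fixed resolution with its exact leading constant, both in the uniform model of [3] and for the best design. We also find the order of the pointwise signal MSE. For a fixed sampler, a small prescribed MSE over $n$ nominal intervals takes $\frac12\log_2n+O(1)$ bits per interval in the uniform model, and $\log_2\ln n+O(1)$ bits with the best thresholds. Second, for sufficient bias and oversampling, we construct a randomized one-bit quantizer with disconnected cells whose drift stays bounded in mean square.

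Section II gives the model. Section III treats the drift, Section IV treats signal reconstruction, and Section V concludes. The lemmas are proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. IF-TEM Sampling of BL Signals

Let $\mathcal X$ be the set of real signals with spectrum in $[-\Omega,\Omega]$ and energy at most $E$. They satisfy $|x|\le c=\sqrt{E\Omega/\pi}$. As in [3], the IF-TEM has scaling $\kappa$, threshold $\delta$ and bias $b=\alpha c$, with $\alpha>1$. Its firing times and intervals satisfy

$$\int_0^{t_k}(b+x)=k\kappa\delta,\qquad T_k=t_{k+1}-t_k\in[\Delta t_{\min},\Delta t_{\max}]=\Big[\frac{\kappa\delta}{b+c},\frac{\kappa\delta}{b-c}\Big]$$

for $k\in\mathbb Z$. We assume $\Delta t_{\max}<\pi/\Omega$ throughout. The nominal interval, oversampling factor and normalized energy are

$$h=\frac{\kappa\delta}{b},\qquad OS=\frac{\pi}{h\Omega},\qquad \mathcal E=\frac{\kappa\delta E}{b^3}.$$

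**All proofs and constructions use units in which $h=b=1$**, so that $\mathcal E=E$. Then $y_k:=T_k-1=-\int_{t_k}^{t_{k+1}}x$, and Cauchy–Schwarz gives

$$\sum_k\Phi(T_k)\le E,\qquad \Phi(T)=(T-1)^2/T.\tag{1}$$

We use two classical facts about a bounded real function $H$ with spectrum in $[-\Omega',\Omega']$. Bernstein's inequality states that $\|H'\|\le\Omega'\|H\|$ in both $L^\infty$ and $L^2$ [8]. Beurling's sampling inequality [9] states that, if $\Omega'\Delta t_{\max}<\pi$, then

$$\|H\|_\infty\le\frac{\sup_k|H(t_k)|}{\cos(\Omega'\Delta t_{\max}/2)}.\tag{2}$$

### B. Interval Quantizers

**Definition 1.** An *open-loop quantizer* is a random sequence of maps $Q=(Q_k)$, independent of the input and known to the decoder. Its output is $Y_k=Q_k(T_k)$. It is a *$K$-level threshold quantizer* if $Q_k(T)=\#\{\gamma\in\Gamma_k:\gamma\le T\}$, where $|\Gamma_k|\le K-1$.

The joint law of the sets $\Gamma_k$ is arbitrary. Thus deterministic, nonuniform, time-varying and dithered designs are all included. We assume $K\ge2$ and put $N=\log_2K$.

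**Definition 2.** In the *uniform model* $\mathsf U_K$ of [3], the decoder observes $\hat T_k=T_k+d_k$. The errors are independent and uniform on $[-\Delta/2,\Delta/2]$, where $\Delta=(\Delta t_{\max}-\Delta t_{\min})/K$.

This model is realized exactly by subtractive dither [10]. For independent $U_k$ uniform on $[0,\Delta)$, let $\hat T_k$ be the midpoint of the cell of $U_k+\Delta\mathbb Z$ that contains $T_k$. The model is therefore equivalent to using the $K$ thresholds $\Gamma_k=(U_k+\Delta\mathbb Z)\cap[\Delta t_{\min},\Delta t_{\max}]$.

### C. Problem Formulation

A decoder may be any function of $Q$ and the entire record $(Y_k)_{k\in\mathbb Z}$. We study the drift and the pointwise signal error,

$$D_n(Q)=\inf_{\hat t}\sup_{x\in\mathcal X}\mathbb E(\hat t-t_n)^2,\qquad M_n(Q)=\inf_{\hat x}\sup_{x\in\mathcal X}\sup_{0\le t\le nh}\mathbb E|\hat x(t)-x(t)|^2.$$

Their infima over $K$-level threshold quantizers are $D_n^*(K)$ and $M_n^*(K)$. An encoder that carries each analog residual into the next interval avoids drift, but it requires feedback, which the sampler of [3] does not have.

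Write $\langle u\rangle=1+|u|$. Unless stated otherwise, the sampler and $\mathcal X$ are fixed, and constants $C$ may depend on them but not on $n$, $K$ or $Q$. Given estimates $\check T_k$, we obtain $\check t_k$ by summing them in both directions from $t_0=0$.

## III. Drift Analysis

### A. Test Signals

A converse needs signals in which a local change delays the later firings while barely changing the later intervals. We therefore prescribe the intervals first and impose the bandwidth afterwards.

Fix an even, nonnegative Schwartz function $\varphi$ with unit integral and spectrum in $[-\Omega,\Omega]$. For a sequence $p$ with $\|p\|_\infty\le1/2$, let $\tau$ be continuous, with $\tau(0)=0$ and slope $1+p_i$ on $(i,i+1)$. Define

$$G=\tau^{-1},\qquad F=\varphi*G,\qquad r_k=F^{-1}(k),\qquad x_p(t)=F'(t+r_0)-1.$$

The signal $x_p$ is BL, satisfies $1+x_p\ge2/3$, and fires at the times $r_k-r_0$. A constant sequence $p\equiv a$ gives $T_k=1+a$. By Young's inequality,

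$$\|x_p\|_2^2\le\|G'-1\|_2^2=\sum_i\frac{p_i^2}{1+p_i}.\tag{3}$$

**Lemma 1.** *Let $\epsilon_k(p)=\sup_i|p_i|/\langle k-i\rangle$. Let $p'=p+v$ also satisfy $\|p'\|_\infty\le1/2$.*

*(a) We have $|r_k-\tau(k)|\le C\epsilon_k(p)$. Replacing $p$ by $p'$ changes $r_k-\tau(k)$ by at most $C\|v\|_\infty$.*

*(b) There are fixed, rapidly decreasing weights $g_j\ge0$, with $g_0>0$ and $\sum g_j=1$, such that for every $q\ge2$,*

$$\Big|T_k(p')-T_k(p)-\sum_ig_{k-i}v_i\Big|\le C_q\big(\epsilon_k(p)+\epsilon_k(p')\big)\sum_i\frac{|v_i|}{\langle k-i\rangle^q}.$$

*Proof.* See Appendix A. ∎

We now randomize $p$. Fix $\epsilon>0$, an integer $w\ge1$, and a bounded density $f$ on a compact interval $I$, with mean $\bar\xi$ and variance $\sigma^2$. For each $n$, choose:

- a multiple $\ell\in[n^\epsilon,n]$ of $w$, and a possibly random slot $S=\{n_0,\dots,n_0+\ell-1\}\subset[0,n)$, divided into blocks of $w$ consecutive indices;
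- numbers $a_0,a,\theta_0$ tending to zero, with $|a|\ge n^{-2}$ and $\theta_0>0$;
- a *marker* $p^*$, which is either zero or has one nonzero entry $\epsilon_0$, located outside $S$. Here $\epsilon_0>0$ is a small constant depending only on $\varphi$ and $E$.

Draw $\theta$ from the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Given $\theta$, draw independent block values $\xi_j$ from $f_\theta(z)=(1+\theta(z-\bar\xi))f(z)$. Let $\mu$ be uniform on $[0,1]$. The objects $\Gamma$, $n_0$, $\mu$ and $(\theta,\xi)$ are independent. Writing $j(i)$ for the block containing $i$, put

$$p_i=(a_0+a\xi_{j(i)})\mathbf 1_S(i)+p_i^*+\mu n^{-3}\langle i\rangle^{-2}.\tag{4}$$

The last term prevents well-placed thresholds from reading the tails of the signal.

The *active thresholds* of $k\in S$ are the numbers $(\gamma-1-a_0)/a$, with $\gamma\in\Gamma_k$, that lie in $I^+=I+[-\frac12,\frac12]$. Let $\nu$ bound their expected number at each index $n_0+i$, $0\le i<\ell$. The active thresholds of block $j$ partition $I$ into cells. Let $J_j=\operatorname{Var}_f\mathbb E_f[\xi\mid\text{cell}]$.

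**Lemma 2.** *Suppose $|\Gamma_k|\le n$ for every $k$, and let the input be $x_p$.*

*(a) Every estimator based on $\omega=(\Gamma,n_0,\mu)$ and $(Y_k)$ satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/\mathcal I$, where*

$$\mathcal I=(1+o(1))\,\mathbb E\sum_jJ_j+C\big(w^{-1}+o(1)\big)\ell\nu+O(\ell^{1/4})+\pi^2/\theta_0^2$$

*and $C$ depends only on $f$ and $\varphi$.*

*(b) If $a_0=0$, $p^*=0$, $\theta_0=\ell^{-1/8}$ and $a^2\ell\,\mathbb E_f\xi^2\le(1-\epsilon)E$, then*

$$\sqrt{D_n(Q)}\ge|a|\ell\sigma^2/\sqrt{\mathcal I}-O(1).$$

*Proof.* See Appendix B. ∎

The test signals also show that a fixed threshold quantizer without dither cannot keep time. Take $p_i=a=\sqrt{E/n}$ for $0\le i<n$, and zero elsewhere. Then $x_p\in\mathcal X$ and all its intervals lie in $[1,1+a]$. For large $n$ its output equals that of the zero signal, although $t_n=n+\sqrt{En}+o(1)$. Hence $D_n\ge(\frac14-o(1))\mathcal En$.

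### B. Uniform Quantization

Summing the observed intervals gives an MSE of $n\Delta^2/12$. A decoder that uses the energy bound does better.

**Theorem 1.** *As $n\to\infty$ with $K=o(\sqrt n)$,*

$$D_n(\mathsf U_K)\sim\Delta\sqrt{\mathcal En/3}.$$

*Proof.* For the upper bound, put $A=\sqrt{3E/n}$ and let $W,W'$ be independent and uniform on $[1-A,1+A]$. Let $d_k(s)$ be the error that the $k$th dithered lattice would make on input $s$. The decoder knows this function and computes

$$\check T_k=\hat T_k-\mathbb E_Wd_k(W).$$

These estimates are independent and unbiased. We have $\Xi(z):=\mathbb E(d_k(s+z)-d_k(s))^2=u(\Delta-u)$, where $u=|z|\bmod\Delta$. Thus $\Delta|z|-z^2\le\Xi(z)\le\Delta|z|$, and

$$\operatorname{Var}\check T_k=\mathbb E\,\Xi(T_k-W)-\tfrac12\mathbb E\,\Xi(W-W')\le\Delta\Big(\mathbb E|T_k-W|-\frac A3\Big)+\frac{A^2}3.$$

Moreover,

$$\mathbb E|T-W|\le\frac A2+\frac{(1+A)^2}{2A}\Phi(T).$$

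For $T\le1+A$, this follows from $\mathbb E|T-W|\le A/2+(T-1)^2/(2A)$. For larger $T$, the left side has slope one and the right side has slope at least one. Summing with (1) gives $D_n\le(1+A)^2\Delta\sqrt{En/3}+E$. The last term is negligible because $\Delta\sqrt n\to\infty$.

For the converse, apply Lemma 2(b) with $f$ uniform on $[-\sqrt3,\sqrt3]$, $n_0=0$, $\ell=w\lfloor n/w\rfloor$ and $a=\sqrt{(1-\epsilon)E/\ell}$. Active thresholds have intensity $a/\Delta$ per unit length at each index. Splitting a cell at $\gamma$ into lengths $l_1,l_2$ increases $J_j$ by

$$\frac{l_1l_2(l_1+l_2)}{8\sqrt3}\le\frac{3-\gamma^2}{4}.$$

The right side has integral $\sqrt3$ over $I$. Therefore $\mathcal I\le(\sqrt3+C/w+o(1))\ell a/\Delta$, and

$$D_n\ge(1-o(1))\frac{\Delta\sqrt{(1-\epsilon)En}}{\sqrt3+C/w}.$$

Let $w\to\infty$ and $\epsilon\to0$. ∎

For independent samples, the corresponding calculation is the information bound for a mean under interval censoring [11].

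### C. Optimal Threshold Quantization

**Theorem 2.** *As $n\to\infty$ with $K=o(\ln n)$,*

$$D_n^*(K)\sim\frac{\mathcal E\ln n}{2(K-1)}.$$

*For fixed $K$, this is attained by one quantizer and one decoder that do not depend on $n$.*

*Proof.* For the upper bound, define

$$\beta_k=\frac1{\sqrt{|k|+2}\,\ln^2(|k|+2)},\qquad \rho_k(T)=|\Phi'(T)|+\beta_k,\qquad \Lambda_k=\int_{\Delta t_{\min}}^{\Delta t_{\max}}\frac{dT}{\rho_k(T)}.$$

Since $\Phi'(T)=2(T-1)+O((T-1)^2)$, we have $\Lambda_k=\ln(1/\beta_k)+O(1)\sim\frac12\ln|k|$.

Put $V_k=\Lambda_k/(K-1)$. Divide $[\Delta t_{\min},\Delta t_{\max}]$ into $K-1$ intervals of unit mass under $dT/(V_k\rho_k(T))$. Draw one threshold from this measure in each interval, with all draws independent. The estimate

$$\check T_k=1+V_k\sum_{\gamma\in\Gamma_k}\rho_k(\gamma)\big(\mathbf 1\{\gamma\le T_k\}-\mathbf 1\{\gamma\le1\}\big)$$

is unbiased, and

$$\operatorname{Var}\check T_k\le V_k\Big|\int_1^{T_k}\rho_k\Big|=V_k\big(\Phi(T_k)+\beta_k|y_k|\big).$$

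Since $\sum\Lambda_k^2\beta_k^2<\infty$, (1) and Cauchy–Schwarz give the upper bound.

We record a second estimate for Section IV. As a function of $\gamma$, the summand has total variation at most $2\rho_k(T_k)$. Adding its oscillations over the $K-1$ intervals gives $|\check T_k-T_k|\le2V_k\rho_k(T_k)$. Since $\rho_k^2\le C(\Phi+\beta_k^2)$, it follows that for every $K$,

$$\mathbb E(\check t_k-t_k)^2\le CK^{-2}\ln^2(|k|+2).\tag{5}$$

For the converse, fix $B>1$ and $\epsilon<1/4$. Take $f(z)=c_Bz^{-3}$ on $[1,B]$, where $c_B=2/(1-B^{-2})$. Then $\mathbb E_f\xi^2=c_B\ln B$ and $\sigma^2\ge c_B\ln B-4$. Every cell $[u,v]$ satisfies

$$\frac{\big(\int_u^vzf\big)^2}{\int_u^vf}=2c_B\frac{v-u}{v+u}\le2c_B.$$

Centering the conditional means at the mean of the lowest cell shows that $J_j$ is at most $2c_B$ times the number of active thresholds in block $j$.

Consider the scales $a=\pm n^{-\epsilon}(4B)^{-i}$, $i\ge0$, with $|a|\ge n^{\epsilon-1/2}$. There are at least $(1-4\epsilon)\ln n/\ln(4B)$ of them, and the sets $1+aI^+$ are disjoint. Choose the scale whose set contains the fewest thresholds in expectation, averaged over $0\le k<n$.

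Let $\ell$ be the largest multiple of $w$ with $a^2\ell c_B\ln B\le(1-\epsilon)E$. Then $n^\epsilon\le\ell=o(n)$. With $n_0$ uniform on $\{0,\dots,n-\ell\}$, we may take

$$\nu=(1+o(1))\frac{(K-1)\ln(4B)}{(1-4\epsilon)\ln n}.$$

Lemma 2 gives $\mathcal I\le(2c_B+C/w+o(1))\ell\nu$. Since $\nu\to0$, part (b) yields

$$D_n(Q)\ge(1-o(1))\frac{(1-\epsilon)(1-4\epsilon)\sigma^4}{c_B(2c_B+C/w)\ln B\,\ln(4B)}\cdot\frac{E\ln n}{K-1}.$$

Let $w\to\infty$, $B\to\infty$ and $\epsilon\to0$, in that order. The first fraction tends to $1/2$. ∎

With $b=\alpha c$, we have $\mathcal E=\kappa\delta\,\pi^{3/2}\alpha^{-3}E^{-1/2}\Omega^{-3/2}$. For fixed $\kappa,\delta,\alpha$, the drift constant therefore decreases with energy and bandwidth, as the step size does in [3].

### D. Folded One-Bit Quantization

The decoders above use the energy bound (1) and the range of the intervals. Theorems 1 and 2 show that the correlation caused by oversampling cannot improve their leading constants. Quantizers with disconnected cells can exploit it.

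Let $\mathbb V=\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$. Using an independent uniform variable for each $k$, round $y_k$ without bias to a neighboring element $v_k\in\mathbb V$. Draw independent fair signs $\chi_k(v)$ for $v\in\mathbb V$, and transmit

$$Y_k=\chi_k(v_k).$$

We call this the *folded quantizer*. Disconnected cells are familiar from universal quantization [12] and nonadaptive mean estimation [13]. The sign correlation used to decode it comes from count sketches [14].

**Theorem 3.** *There are absolute constants $C$ and $OS_0$ such that, if $\alpha\ge2$ and $OS\ge OS_0$, the folded quantizer admits a decoder with*

$$\sup_{x\in\mathcal X}\mathbb E\sup_{k\in\mathbb Z}(\check t_k-t_k)^2\le C\mathcal E.$$

*Proof.* Call $x'\in\mathcal X$ *compatible at $k$* if it produces the observed bits at all indices of parity opposite to $k$. Let $\hat m_k$ be the supremum of $|y_k(x')|$ over these signals. It is universally measurable, and $\hat m_k\ge|y_k|$ because the true signal is compatible. The following estimate is proved in Appendix C.

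**Lemma 3.** *Under the hypotheses of Theorem 3, $\sum_k\mathbb E\hat m_k^2\le CE$, with $C$ absolute.*

Set

$$\check T_k=1+Y_k\sum_{v\in\mathbb V,\ |v|\le2\hat m_k}\chi_k(v)\,v.$$

The term $v=v_k$ is always present and contributes $v_k$. The other terms carry independent fair signs. Conditioned on all randomness at odd indices, the errors at even indices are therefore independent and centered, with variances at most $C\hat m_k^2$. The same holds with the parities exchanged. Apply Doob's maximal inequality to each parity and each direction, and then use Lemma 3. ∎

## IV. Reconstruction Error with Drift

### A. Threshold Quantizers

Drift moves a late pulse, and so it limits the accuracy of the recovered waveform.

**Theorem 4.** *For all sufficiently large $n$ and all $2\le K\le n$,*

$$M_n(\mathsf U_K)\asymp\min\{1,n/K^2\},\qquad M_n^*(K)\asymp\min\{1,\ln^2n/K^2\}.$$

*The implied constants depend only on the sampler and on $\mathcal X$.*

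*Proof.* Let $\Lambda=\sqrt n$ in the first case and $\Lambda=\ln n$ in the second.

*Upper bounds.* The zero decoder gives $M_n\le c^2$. For the other bound, use $\check T_k=\hat T_k$ in the uniform model and the construction of Theorem 2 in the second case. By independence and (5), both satisfy $\mathbb E(\check t_k-t_k)^2\le C(|k|/n)\Lambda^2/K^2$ for $|k|\ge n$. Put

$$W=\sup_k\frac{|\check t_k-t_k|}{\langle k/n\rangle}.$$

Doob's inequality on the ranges $|k|\le2^in$ gives $\mathbb EW^2\le C\sum_{i\ge0}2^{-i}\Lambda^2/K^2$.

Choose $\hat x\in\mathcal X$ minimizing $\sup_k|t_k(\hat x)-\check t_k|/\langle k/n\rangle$. A minimizer exists because $\mathcal X$ is compact under locally uniform convergence and the objective is lower semicontinuous. For $H(t)=\int_0^t(\hat x-x)$,

$$|H(t_k)|\le(1+c)|t_k(\hat x)-t_k|\le4W\langle k/n\rangle.\tag{6}$$

Fix $\Omega_1>0$ with $(\Omega+\Omega_1)\Delta t_{\max}<\pi$. For $s\in[0,n]$, the function

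$$H_s(t)=H(t)\frac{\sin\Omega_1(t-s)}{\Omega_1(t-s)}$$

is bounded, has spectrum in $[-\Omega-\Omega_1,\Omega+\Omega_1]$, and satisfies $|H_s(t_k)|\le CW$. By (2) and Bernstein's inequality, $|\hat x(s)-x(s)|=|H_s'(s)|\le CW$.

*Lower bounds.* Let $\eta>0$ be small; the constants below do not depend on it. Put $\lambda=\eta\min\{1,\Lambda/K\}$. In (4), take $f$ uniform on $[-\sqrt3,\sqrt3]$, place the marker at $n^*=\lfloor n/2\rfloor$, and set

$$w=1,\qquad a=\lambda/\sqrt\ell,\qquad\theta_0=(\eta\ell)^{-1/2}.$$

In the uniform model, choose $\ell=\lfloor n/4\rfloor$ and $n_0=a_0=0$. Then $\nu\le Ca/\Delta\le C\eta$.

For a general threshold quantizer, average the expected threshold counts over $0\le k<n$. There is a dyadic $A\in[n^{-1/3},n^{-1/4}]$ for which $1+[A,2A)$ has average count at most $CK/\ln n$. Set $\ell=\lfloor E/(100A^2)\rfloor$. Then $[A,2A)$ contains at least $1/(C\lambda)$ disjoint intervals $a_0+aI^+$. Choose one with average count at most $C\lambda K/\ln n$. Taking $n_0$ uniform on $\{0,\dots,\lfloor n/8\rfloor\}$ again gives $\nu\le C\eta$.

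In both cases $S\subset[0,n/4]$. By (3), $x_p\in\mathcal X$ for every outcome if $\eta$ and $\epsilon_0$ are small. Since $J_j\le1$, and $J_j=0$ for a block without active thresholds, Lemma 2 gives $\mathcal I\le C\eta\ell$.

The marker produces the pulse

$$u(t)=-\frac{\epsilon_0}{1+\epsilon_0}\int_0^{1+\epsilon_0}\varphi(t-s)\,ds.$$

Choose $s^*$ with $u'(s^*)\ne0$, and let $t^*=n^*+a_0\ell+s^*\in[0,n]$. With $\zeta=a\sum_j\xi_j$, we have $\tau(n^*)=n^*+a_0\ell+\zeta+O(n^{-3})$. The slot is at distance of order $n$ from $t^*$, so

$$x_p(t^*)=u(s^*+r_0-\zeta)+O(n^{-3}).$$

By Lemma 1(a), $r_0=\bar r_0+O(a)$, where $\bar r_0=o(1)$ is the value at $\xi=0$ and depends only on $\omega$. Also, $\zeta-a\ell\theta$ has $L^4$ norm at most $C\lambda$, and $|a\ell\theta|\le\lambda/\sqrt\eta$. Hence $\|\zeta^2\|_{L^2}\le C\lambda^2/\eta\le C\lambda$. Taylor's formula now gives

$$\big\|x_p(t^*)-u(s^*+\bar r_0)+u'(s^*+\bar r_0)\,a\ell\theta\big\|_{L^2}\le C\lambda.$$

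Any estimate of $x_p(t^*)$ thus yields an estimate of $\theta$ based on $\omega$ and $(Y_k)$. By Lemma 2(a),

$$\sqrt{M_n}\ge\frac{a\ell}{C\sqrt{\eta\ell}}-C\lambda=\Big(\frac1{C\sqrt\eta}-C\Big)\lambda.$$

For a sufficiently small fixed $\eta$, the right side is at least $\lambda$. ∎

### B. Comparison with the Folded Quantizer

By Theorem 4, no threshold quantizer with finitely many levels achieves arbitrarily small pointwise MSE uniformly in time. The folded quantizer achieves it with one bit, by increasing the firing rate.

**Theorem 5.** *Under the hypotheses of Theorem 3, the folded quantizer admits a decoder with*

$$\sup_{x\in\mathcal X}\mathbb E\sup_{t\in\mathbb R}|\hat x(t)-x(t)|^2\le Cc^2/OS,$$

*where $C$ is absolute.*

*Proof.* Use the decoder of Theorem 4 with the estimates of Theorem 3, and omit the weights $\langle k/n\rangle$. Then $\mathbb EW^2\le CE$, and (6) becomes $|H(t_k)|\le4W$. Since $H$ is Lipschitz, it is bounded. For large $OS_0$, (2) and Bernstein's inequality give $\|\hat x-x\|_\infty\le C\Omega W$. Finally, $\Omega^2E=\pi^2c^2/OS$. ∎

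## V. Conclusion

For BL signals of bounded energy and a fixed number of levels, the minimax squared drift grows as $\sqrt n$ under dithered uniform quantization and as $\ln n$ under the best threshold quantization. With enough bias and oversampling, disconnected cells make it bounded. The last result is an existence statement: the folded quantizer has infinitely many breakpoints near the nominal interval, and no efficient decoder is claimed for it. Finite-precision versions, and the corresponding laws for finite-rate-of-innovation signals, are not treated here.

## Appendix

### A. Proof of Lemma 1

Write $\epsilon_k=\epsilon_k(p)$. Since $|p_i|\le\epsilon_k\langle k-i\rangle$ and $\frac12\le\tau'\le\frac32$,

$$|\tau(u)-\tau(k)-(u-k)|\le C\epsilon_k\langle u-k\rangle^2,\qquad|G'(\tau(k)+s)-1|\le C\epsilon_k\langle s\rangle.$$

Because $\varphi$ is even and has unit mass, $|F(\tau(k))-k|\le C\epsilon_k$. As $F'\ge2/3$, we obtain $|r_k-\tau(k)|\le C\epsilon_k$, and then $|F'(r_k)-1|\le C\epsilon_k$.

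We have $F'(t)=\int\varphi(t-\tau(u))\,du$, so $W_k(u)=\varphi(r_k-\tau(u))/F'(r_k)$ is a probability density. Every point between $r_k-\tau(u)$ and $k-u$ has modulus at least $|k-u|/2-C$. The mean value theorem therefore gives

$$|W_k(u)-\varphi(k-u)|\le C_q\epsilon_k\langle u-k\rangle^{-q-1}.\tag{7}$$

Move along the segment from $p$ to $p'$, and denote derivatives along it by a dot. Then $\dot\tau=V$, where $V(0)=0$ and $V'=v_i$ on $(i,i+1)$. With $\Psi(t)=\int_{-\infty}^t\varphi$,

$$F(t)=\int\big[\Psi(t-\tau(u))-\mathbf 1\{u<0\}\big]du.$$

Differentiating $F(r_k)=k$ gives $\dot r_k=\int W_kV$. Hence

$$|\dot r_k-V(k)|\le\|v\|_\infty\int W_k(u)|u-k|\,du\le C\|v\|_\infty,$$

which completes (a).

Next, $\dot T_k=\int(W_{k+1}-W_k)(V-V(k))$. Replacing both densities by their approximations in (7) gives

$$\int\varphi(k-u)\big(V(u+1)-V(u)\big)du=\sum_ig_{k-i}v_i,\qquad g_j=\int\varphi(j-u)(1-|u|)_+du.$$

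These weights have the stated properties. The entry $v_i$ contributes to $V(u)-V(k)$ only when $|u-k|\ge|i-k|-1$. Since $\epsilon_{k+1}\le2\epsilon_k$, the replacement error is at most $C_q\epsilon_k\sum_i|v_i|\langle k-i\rangle^{-q}$. Integrating along the segment proves (b). ∎

### B. Proof of Lemma 2

We reveal enough information about $\xi$ to determine all outputs, and then bound its Fisher information. To *open* block $j$ means to reveal $\xi_j$. The procedure knows $\omega$ and does not depend on $\theta$. All estimates are uniform in $\theta$.

Let $L=\ell^{1/4}$. Call $k$ *inner* if its distance from $\mathbb Z\setminus S$ is at least $L$, and *outer* otherwise. Since $L\ge n^{\epsilon/4}$, a large $q$ makes $L^{-q}$ smaller than any prescribed power of $1/n$.

*1) Behavior of inner intervals.* Let $k$ be inner and in block $j$, and put $z_k=(T_k-1-a_0)/a$. Here $\epsilon_k(p)=o(1)$. Comparing $p$ with the constant sequence $a_0$ in Lemma 1(b), and using $|a|\ge n^{-2}$, gives uniformly

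$$z_k=\sum_{i\in S}g_{k-i}\xi_{j(i)}+o(1).$$

Thus $z_k$ lies in the interior of $I^+$, and only active thresholds matter. Also,

$$|z_k-\xi_j|\le\eta_k:=C\operatorname{dist}(k,\mathbb Z\setminus\text{block }j)^{-4}+o(1).\tag{8}$$

Lemma 1(b) gives two further facts. First, changing the blocks outside $j-r,\dots,j+r$, where $r\ge1$, changes $z_k$ by at most $C_1r^{-4}$. Second, $z_k$ increases in $\xi_j$ with slope at least $g_0/2$. The second fact implies, for all $\gamma$ and $s>0$,

$$\mathbb P(|z_k-\gamma|\le s\mid\omega,\theta)\le Cs.\tag{9}$$

The constants here do not depend on $w$.

*2) Determining the inner outputs.* Let $\mathcal U_j$ be the union of the intervals $[\gamma-\eta_k,\gamma+\eta_k]$, over the inner indices $k$ of block $j$ and their active thresholds $\gamma$. First reveal $Z_j$, defined as $\xi_j$ itself if $\xi_j\in\mathcal U_j$, and as the label of its cell otherwise. By (8), this settles the comparison of $z_k$ with $\gamma$ unless $|\xi_j-\gamma|\le\eta_k$.

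For each unsettled comparison, open blocks $j-r,\dots,j+r$ for $r=1,2,\dots$. At each radius, evaluate $z_k$ with the remaining block values replaced by $\bar\xi$. Stop when the result is farther than $C_1r^{-4}$ from $\gamma$, or when all blocks are open. Continuing beyond radius $r$ requires $|z_k-\gamma|\le2C_1r^{-4}$. By (9), the expected number of blocks opened for one active threshold is at most

$$C\sum_{r\ge1}\min\{\eta_k,r^{-4}\}\le C\sqrt{\eta_k}.$$

The numbers $\eta_k$ are bounded and depend only on $k-n_0$. Moreover, $\sum_k\sqrt{\eta_k}\le C(w^{-1}+o(1))\ell$. Consequently,

$$\mathbb E\sum_j|\mathcal U_j|+\mathbb E\,\#\{\text{blocks opened in this step}\}\le C(w^{-1}+o(1))\ell\nu.\tag{10}$$

*3) Determining the outer outputs.* Open the $O(L)$ blocks that come within $2L$ of $\mathbb Z\setminus S$. Let $T_k^0$ be the interval obtained by replacing all other block values by $\bar\xi$. For outer $k$, those other blocks are at distance at least $\max\{L,|k|-n\}$. Lemma 1(b), with $q$ large, gives

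$$|T_k-T_k^0|\le n^{-6}\langle k\rangle^{-4}.$$

We have $\sum_i\langle i\rangle^{-2}\langle k-i\rangle^{-4}\le C\langle k\rangle^{-2}$ and $\|p\|_\infty\le\epsilon_0+o(1)$. For small $\epsilon_0$, Lemma 1(b) with $q=4$ therefore shows that $T_k^0$ increases in $\mu$ with slope at least $\frac12g_0n^{-3}\langle k\rangle^{-2}$.

Condition on everything except $\mu$. The probability that some outer $T_k^0$ is within $n^{-6}\langle k\rangle^{-4}$ of $\Gamma_k$ is at most

$$\sum_kn\cdot Cn^{-3}\langle k\rangle^{-2}=O(n^{-2}).$$

In that event, open every block. Otherwise all outer outputs are already determined. This step opens $O(L)$ blocks in expectation.

*4) Information bound.* The score of one block is $s(\xi_j)=(\xi_j-\bar\xi)/(1+\theta(\xi_j-\bar\xi))$, which is bounded and centered. The score of the revealed information is the conditional expectation of $\sum_js(\xi_j)$.

At every stage, the unopened values remain independent, each with its conditional law given $Z_j$. Each opening therefore adds a bounded martingale increment to the score. Averaged over $\omega$, the Fisher information is at most

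$$\mathbb E\sum_j\big(\mathbb E_\theta[s(\xi_j)\mid\omega,Z_j]\big)^2+C\,\mathbb E\,\#\{\text{opened blocks}\}.$$

Given $\omega$, the expected $j$th summand is at most $(1+o(1))\operatorname{Var}_f\mathbb E_f[\xi\mid Z_j]$. This uses $sf_\theta=(z-\bar\xi)f$ and $f_\theta/f\to1$ uniformly.

Removing $\mathcal U_j$ from a cell $A$ moves its mean by at most $|I|\,\mathbb P_f(A\cap\mathcal U_j)/\mathbb P_f(A)$. It follows that

$$\operatorname{Var}_f\mathbb E_f[\xi\mid Z_j]\le J_j+2|I|^2\mathbb P_f(\mathcal U_j)\le J_j+C|\mathcal U_j|.$$

The van Trees inequality [15] bounds the Bayes MSE below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The latter is $\pi^2/\theta_0^2$. The inequality applies because the likelihood ratios are positive polynomials in $\theta$ and the prior vanishes at its endpoints. Together with (10) and step 3, this proves (a).

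*5) Drift.* Under the assumptions of (b), Lemma 1(a) gives $t_n=n+aw\sum_j\xi_j+O(1)$. Given $\theta$, the quantity $aw\sum_j\xi_j$ has mean $a\ell(\bar\xi+\sigma^2\theta)$ and variance $O(a^2w\ell)=O(1)$. By (a), the root Bayes MSE for $t_n$ is at least $|a|\ell\sigma^2/\sqrt{\mathcal I}-O(1)$.

By (3) and Hoeffding's inequality, $\mathbb P(x_p\notin\mathcal X)=o(n^{-2})$. Estimates of $t_n$ may be clipped to $[0,Cn]$, so this event contributes $o(1)$ to the Bayes MSE. This proves (b). ∎

### C. Proof of Lemma 3

All constants in this appendix and the next are absolute. Here $T_k\in[2/3,2]$, and $\Omega=\pi/OS$ is small. The following lemma shows that a large competing signal stays visible on many intervals, and that its magnitudes there have a short description.

**Lemma 4.** *There are constants $C_0$ and $\rho_0\in(0,1/4)$ with the following property. For each integer $R\ge1$ there is a family of at most $e^{C_0R}$ integer lists $(l_r,e_r)_{r=1}^R$, with $0\le l_1<\dots<l_R<2R$ and $e_r\ge-C_0R$. For every entire $\psi$ with $|\psi(0)|=1$ and $|\psi(z)|\le2e^{3|z|}$, some list in the family and some $s_0\in[0,1)$ satisfy*

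$$2^{e_r}\le|\psi(s)|\le2^{e_r+3}\quad\text{for }s\in s_0+l_r+[0,\rho_0],\quad1\le r\le R.$$

It is proved in Appendix D.

Define the true envelope $m_k=\sup_i|y_i|/\langle\Omega(i-k)\rangle$, and let $A_j=\max\{|x(t)|:j\le\Omega t\le j+1\}$. Bernstein's inequality gives

$$\sum_jA_j^2\le\Omega\|x\|_2^2+2\|x\|_2\|dx/dt\|_2\le3\Omega E.$$

Since $m_k^2\le C\sum_jA_j^2\langle j-\Omega t_k\rangle^{-2}$, we obtain $\sum_km_k^2\le CE$. It suffices to prove $\mathbb E\hat m_k^2\le Cm^2$ for each $k$ and each $m>m_k$.

Let $L$ be a large constant. For a competitor $x'\in\mathcal X$ with firing times $t_i'$, put $\psi_1(s)=x'(t_k'+s/\Omega)$. Choose $s^*$ maximizing $|\psi_1(s)|/\langle s\rangle^2$, and put $B=|\psi_1(s^*)|$. If the maximum is below $Lm$, then $|y_k(x')|\le8Lm$. Otherwise define the *rank* $R\ge1$ of $x'$ by $L^R\le B/m<L^{R+1}$. In that case,

$$\langle s^*\rangle\le L^{R/2},\qquad|y_k(x')|\le8mL^{R+1}.$$

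It is enough to show that a compatible signal of rank $R$ exists with probability at most $L^{-3R}$. This gives $\mathbb E\hat m_k^2\le64m^2L^2(1+\sum_RL^{-R})$.

The function $\psi(s)=\psi_1(s^*+s)/B$ has exponential type at most one and satisfies $|\psi(s)|\le\langle s\rangle^2$ on $\mathbb R$. Apply the Phragmén–Lindelöf principle [8] to $\psi(z)e^{\pm iz}/(z\pm i)^2$ in the two half-planes. It gives $|\psi(z)|\le2e^{3|z|}$, so Lemma 4 applies.

Each of the resulting $R$ time intervals has length $\rho_0/\Omega$. It therefore contains a run of $\lfloor\rho_0/(4\Omega)\rfloor$ consecutive firing intervals of $x'$. These runs are disjoint, and $x'$ has constant sign on each. With $e_0=\lfloor\log_2B\rfloor$, every rounded value of $x'$ in run $r$ belongs to the 14-element set

$$\mathbb V_r=\{v\in\mathbb V:2^{e_0+e_r-1}\le|v|\le2^{e_0+e_r+5}\}.$$

An index $i$ in a run satisfies $\Omega|i-k|\le CRL^{R/2}$. The true rounded value therefore obeys $|v_i|\le CRL^{-R/2}B$. Elements of $\mathbb V_r$ have modulus at least $2^{-C_0R}B/4$. Fixing $L$ large ensures that $v_i\notin\mathbb V_r$, for every $R$.

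Now count the possible descriptions, consisting of the runs and the sets $\mathbb V_r$. There are $O(1)$ choices of $e_0$, at most $e^{C_0R}$ lists, and at most $CRL^{R/2}/\Omega$ positions for the first run. Each later run has at most $C(l_{r+1}-l_r)/\Omega$ positions. Since $\prod_r(l_{r+1}-l_r)\le4^R$, there are at most $(C/\Omega)^R$ descriptions. This collection does not depend on the randomness of the quantizer.

For a fixed description, compatibility requires $\chi_i(v_i)\in\{\chi_i(v):v\in\mathbb V_r\}$ at each index of the relevant parity in run $r$. These events are independent, and each has probability $1-2^{-14}$. A union bound shows that a compatible signal of rank $R$ exists with probability at most

$$(C/\Omega)^Re^{-R/(C\Omega)}.$$

This is at most $L^{-3R}$ once $\Omega$ is below an absolute constant. ∎

### D. Proof of Lemma 4

Let $d=AR$, where $A\ge100$ is an integer to be fixed. Let $P$ be the Taylor polynomial of $\psi$ through degree $d$. Cauchy's estimates bound the $j$th coefficient by $2(3e/j)^j$, so $|\psi-P|\le(25/A)^d$ on $[0,3R]$.

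Form $P^\sharp$ by keeping the leading coefficient of $P$ and replacing each zero $z_j$ by $w_j=\operatorname{Re}z_j-i(1+|\operatorname{Im}z_j|)$. Put

$$\Theta(z)=i\frac{(P^\sharp)'(z)}{P^\sharp(z)}=\sum_j\frac{i}{z-w_j}.$$

On $\operatorname{Im}z\ge-1/2$, direct comparison gives

$$|P|\le|P^\sharp|,\qquad|\Theta'|\le2\operatorname{Re}\Theta\le2|\Theta|.\tag{11}$$

We bound the averages of three nonnegative functions over $[0,2R]$.

- The average of $|\Theta|^{1/2}$ is at most $C\sqrt A$. This is the classical argument for Kolmogorov's inequality. The bounded harmonic function $\operatorname{Re}\sqrt\Theta$ dominates $(|\Theta|/2)^{1/2}$, and its Poisson integral at $iR$ is at most $(d/R)^{1/2}$.
- The average of $\ln|P^\sharp/P|$ is at most $\pi A/2$, because each zero contributes $\pi$ to its integral over $\mathbb R$.
- The average of $\ln^+(1/|P|)$ is at most $Cd$. Indeed, $|P(s)|\ge\prod_j\big|1-s/|z_j|\big|$ for $s\ge0$, and the averages of $\ln^+(1/|1-u|)$ over intervals $[0,X]$ are uniformly bounded.

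Divide each function by its bound and add them. For some $s_0\in[0,1)$, the sum has average at most three on the points $s_0+l$, $0\le l<2R$. At least $R$ of these points $s$ therefore satisfy

$$|\Theta(s)|\le CA,\qquad|P^\sharp(s)|\le e^{CA}|P(s)|,\qquad|P(s)|\ge e^{-Cd},$$

with $C$ independent of $A$. Denote $R$ such points by $s_0+l_r$. Fix $A$ so that $(25/A)^d\le e^{-Cd}/8$.

By (11), $|\Theta|$ changes by at most a factor $e^2$ over unit distance. Hence $|P(z)|\le|P^\sharp(z)|\le C|P(s)|$ on the disc $|z-s|\le1/2$ around each chosen point. Cauchy's estimate gives a constant $\rho_0$ such that $|\psi|$ lies between $|P(s)|/2$ and $2|P(s)|$ on $[s,s+\rho_0]$. Take $e_r=\lfloor\log_2|P(s_0+l_r)|\rfloor-1$. The required bounds hold, and $|e_r|\le CR$.

It remains to count the lists. The integers $b_l=\lfloor\log_2|P^\sharp(s_0+l)|\rfloor$ satisfy $|b_{l+1}-b_l|\le C(1+|\Theta(s_0+l)|)$. Therefore $\sum_l|b_{l+1}-b_l|^{1/2}\le CR$. The number of such increment sequences is at most

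$$e^{CR}\Big(\sum_{j\in\mathbb Z}e^{-\sqrt{|j|}}\Big)^{2R}\le e^{C'R}.$$

A list is determined by these increments, the set $\{l_r\}$, the bounded integers $e_r-b_{l_r}$, and $e_1$. Together they allow at most $e^{C_0R}$ choices. ∎

## References

[1] A. A. Lazar and L. T. Tóth, "Perfect recovery and sensitivity analysis of time encoded bandlimited signals," *IEEE Trans. Circuits Syst. I*, vol. 51, no. 10, pp. 2060–2073, 2004.

[2] A. A. Lazar, "Time encoding with an integrate-and-fire neuron with a refractory period," *Neurocomputing*, vol. 58–60, 2004.

[3] H. Naaman, N. I. Bernardo, A. Cohen, and Y. C. Eldar, "Time encoding quantization of bandlimited and finite-rate-of-innovation signals," arXiv:2110.01928.

[4] H. Naaman, Y. Kvich, and Y. C. Eldar, "Time-based sampling in shift-invariant spaces," arXiv:2611.38969.

[5] S. Tarnopolsky, H. Naaman, Y. C. Eldar, and A. Cohen, "Compressed IF-TEM: Time encoding analog-to-digital compression," arXiv:2210.17544.

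[6] A. Omar and A. Cohen, "Adaptive integrate-and-fire time encoding machine with quantization," arXiv:2403.02992.

[7] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796.

[8] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[9] A. Olevskii and A. Ulanovskii, "On multi-dimensional sampling and interpolation," *Anal. Math. Phys.*, vol. 2, 2012.

[10] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[11] P. Groeneboom and J. A. Wellner, *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.

[12] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[13] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564.

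[14] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
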